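\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof{\rm.}}}{\hfill$\Box$\bigskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Xb}{\overline{X}_n}
\newcommand{\Lsq}{\Lambda^{\mathrm{sq}}_n}

\begin{document}

\title{{\bf Limits of the Likelihood Ratio Method with Finitely Many Product Terms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chernoff bound $C_n$ for the mean of $n$ i.i.d.\ samples is the expectation of a single product function that majorizes the tail event. So are the basic sample-mean bounds of Chen's likelihood ratio method. We determine how much can be gained from $K$ products with arbitrary complex factors. For every log-concave density, every interior level at or above the mean, and all $n\ge2$ and $K\ge1$, the best $K$-term bound exceeds the true probability by an amount between two absolute multiples of $C_n/K$. For any density, at a fixed level reached by a positive interior exponential tilt, the best sum-of-squares bound built on $K=o(\sqrt n)$ products is asymptotic to $C_n/K$. Cancellation between terms is essential for normal samples: halving $C_n$ takes at least $2^{n-1}$ nonnegative products, while five complex products suffice at levels four or more standard errors above the mean.
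\end{abstract}

\tableofcontents

\section{Introduction}

Many applications of probability rest on an upper bound for the chance that a sample mean exceeds a given level. Let $X_1,\dots,X_n$ be i.i.d.\ copies of a random variable $X$ with density or mass function $f$, and let $p_n=\Pr\{\Xb\ge z\}$. We call a real Borel function $w$ a {\it bounding function} if
\begin{equation}\label{maj}
w(x_1,\dots,x_n)\ \ge\ \I_{\{x_1+\dots+x_n\ge nz\}}\qquad\text{whenever } f(x_1)\cdots f(x_n)>0 .
\end{equation}
Any such function gives $p_n\le\E[w]$, where $\E[w]$ stands for $\E[w(X_1,\dots,X_n)]$. The best exponential function of the sum gives the Chernoff bound \cite{Chernoff}, which we denote by $C_n$.

Chen's likelihood ratio (LR) method \cite{Chen13,Chen14} looks for a joint density $g$ and a number $\Lambda$ such that $w=\Lambda g/\prod_i f(x_i)$ satisfies (\ref{maj}), and concludes that $p_n\le\Lambda$. In every application to sample means in \cite{Chen14}, the density $g$ is a product, and hence so is $w$. By a separate estimate of the probability of the event under $g$, Chen gains a factor $\frac12$ over $C_n$ for normal samples and a factor $\frac12+o(1)$ in general. He remarks that the factor $\frac12$ is out of reach of the usual Chernoff technique. For a fixed level above the mean, the true probability is of order $C_n/\sqrt n$ \cite{BR}.

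Independence makes $\E[w]$ easy to compute when $w$ is a product. It is just as helpful when $w$ is a short sum of products, even if the individual terms are negative or complex. This raises the question of how far the LR bounds can be improved with $K$ product terms. We show that the answer is governed by $C_n/K$. For normal samples with $n$ even and $z$ at least the mean, for instance, every $K$-term bounding function satisfies
\begin{equation}\label{intro}
\E[w]\ \ge\ \max\Big\{\frac{C_n}{K},\ \ p_n+\frac{C_n}{2K}\Big\},
\end{equation}
and some $K$-term bounding function has $\E[w]\le p_n+AC_n/K$, with $A$ an absolute constant. With other absolute constants, the same holds for all log-concave densities and all $n\ge2$. For sums of squares we find the exact constant: for any density and a fixed level reached by a positive interior tilt, the optimum is $(1+o(1))C_n/K$ when $K=o(\sqrt n)$.

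Upper bounds containing the missing factor $1/\sqrt n$ are known; see Talagrand \cite{Tal} and Fan, Grama and Liu \cite{FGL}. They use a normal approximation under the tilted law, and our lower bounds do not restrict such arguments. Bounds and approximations from values of the characteristic function are also classical \cite{Davies,Prawitz}. The optimality results we know of for majorants concern special functions of one variable. The Beurling--Selberg theory finds the best majorant of a given bandwidth \cite{GV,Vaaler}. Nikolskii-type inequalities limit the concentration of an exponential sum with few terms \cite{BE,EMM}; for normal samples and the square of a trigonometric sum in $\Xb$, they give the order of the first term in (\ref{intro}). Our lower bounds allow arbitrary factors, which may differ from one sample to the next and may cancel to any extent. They also measure the excess over $p_n$, and so remain informative for every $K$. We know of no earlier result of this kind.

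Several ingredients are borrowed. The matrix inequality behind the first term of (\ref{intro}) is essentially the rank bound of Fan and Hoffman \cite{FH}. Its semidefinite version is a known bound for positive semidefinite rank \cite{LWW}. Testing a majorant against a quadrature rule is the Chebyshev--Markov idea \cite{KS}. To get the second term of (\ref{intro}), we apply one random quadrature rule to both halves of the sample and use the positive definiteness of $e^{-\tau|s|}$. Our constructions use a damped Fej\'er kernel, dyadic decomposition and Poisson summation. That subtraction can shorten mixtures exponentially has been observed in density modelling \cite{Loconte}.

Section 2 contains the general lower bound and two constructions. Section 3 combines them for univariate distributions, and Section 4 does so for random vectors. Section 5 concludes. The proofs are collected in the Appendices.

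We write $\Xb=\frac1n\sum_iX_i$, $\I_E$ for the indicator of $E$, $\ii$ for the imaginary unit, $\top$ for transposition and $\tr$ for the trace. The abbreviation pdf means probability density function. The total variation distance is $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

\section{Likelihood Ratio Method with Several Terms}

In Sections 2 and 3, $X$ is non-degenerate, $\phi(t)=\E[e^{tX}]$ and $n\ge2$. We assume that
\begin{equation}\label{tilt}
\frac{\phi'(\tau)}{\phi(\tau)}=z\quad\text{for some $\tau\ge0$ in the interior of $\{t:\phi(t)<\infty\}$.}
\end{equation}
Then $C_n=[e^{-\tau z}\phi(\tau)]^n$. Lower tails are covered by passing to $-X$. Under the tilted measure $\PP_\tau$, the samples are i.i.d.\ with density or mass function $e^{\tau x}f(x)/\phi(\tau)$. They have mean $z$ and a variance that we call $\sigma_\tau^2$. With $Y=\sum_i(X_i-z)$, every integrable $w$ satisfies
\begin{equation}\label{com}
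\E[w]=C_n\,\E_\tau[w\,e^{-\tau Y}].
\end{equation}

\subsection{Classes of Bounding Functions}

A {\it product function} is a function $v_1(x_1)\cdots v_n(x_n)$ whose factors are complex Borel functions with $\E|v_i(X)|<\infty$. We consider the infimum of $\E[w]$ over three classes of bounding functions.
\begin{itemize}
\item For $\Lambda_n(K)$, $w$ is a sum of at most $K$ product functions.
\item For $\Lambda_n^+(K)$, all factors must in addition be nonnegative. This is the LR method with $g$ a mixture of $K$ product distributions.
\item For $\Lsq(K)$, $w$ is a finite sum $\sum_r|\psi_r|^2$, where all $\psi_r$ lie in the span of the same $K$ product functions with square-integrable factors. Here $w\ge0$ holds automatically.
\end{itemize}

\subsection{General Lower Bound}

The lower bound holds for larger classes. Split $x=(x',x'')$, where $x'$ consists of the first $\lfloor n/2\rfloor$ coordinates. We say that $w$ has {\it split rank} at most $K$ if
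\[
w(x)=\sum_{k=1}^Ka_k(x')\,b_k(x'')
\]
for complex functions $a_k,b_k$ that are integrable under the law of the sample. We say that $w$ has {\it semidefinite split rank} at most $K$ if $w(x)=\tr[A(x')B(x'')]$, where $A$ and $B$ are Hermitian positive semidefinite $K\times K$ matrices with integrable entries.

The functions that define $\Lambda_n(K)$ have split rank at most $K$. So does any function $\alpha^\top M_1(x_1)\cdots M_n(x_n)\gamma$ built from integrable $K\times K$ matrices. The functions that define $\Lsq(K)$ have semidefinite split rank at most $K$. Indeed, they can be written as $\sum_{k,l}q_{kl}\overline{a_kb_k}\,a_lb_l$ with $(q_{kl})$ positive semidefinite, and we may take $A_{lk}=a_l\overline{a_k}$ and $B_{kl}=\overline{b_k}\,q_{kl}\,b_l$.

Write $Y=U+V$, where $U$ and $V$ are the sums of $X_i-z$ over the two parts of the sample. Define
\[
\beta_n=1-d_{TV}\big(\text{law of $U$},\ \text{law of $-V$}\big),
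\]
with both laws taken under $\PP_\tau$. If $n$ is even and the tilted law is symmetric about $z$, then $\beta_n=1$. We shall see that $\beta_n\to1$ whenever $X$ has a pdf.

\begin{theorem}\label{Tlow}
Let $w$ be a bounding function.

(I): If $w$ has split rank at most $K$, or semidefinite split rank at most $K$, then
\begin{equation}\label{low1}
\E[w]\ge\beta_n^2\,\frac{C_n}{K}.
\end{equation}

(II): If $w$ has split rank at most $K$, then
\begin{equation}\label{low2}
\E[w]\ge\Pr\{\Xb>z\}+\frac12\Pr\{\Xb=z\}+\beta_n^2\,\frac{C_n}{2K}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{Alow}. Equality can hold in (\ref{low2}) for every $K$. To see this, let $n$ be even and let $X$ have a pdf symmetric about $z$, so that $\tau=0$ and $C_n=\beta_n=1$. Cut the line into $K$ consecutive intervals of equal probability for $U$, and let $j(u)$ be the index of the interval containing $u$. Then $w=\I_{\{j(U)\ge j(-V)\}}$ is a bounding function of split rank at most $K$, and $\E[w]=\frac12+\frac1{2K}$.

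\subsection{Construction of Bounding Functions}

Both constructions below are sums of complex exponentials in $Y$. The resulting bounds therefore need only finitely many values of $\phi$.

\subsubsection{Squared Weight}

The first construction is explicit and is designed for $K$ small compared with $\sqrt n$.

\begin{theorem}\label{Tsq}
Assume that $\tau>0$. For an integer $m\ge1$ and a number $u>0$, put
\[
\omega=2\tau\sinh u,\qquad c_j=\frac{\tanh u\ \sinh(2(m-|j|)u)}{2\sinh^2(mu)},\qquad \chi(t)=\frac{\phi(\tau+\ii t)}{\phi(\tau)}.
\]
Then each of $p_n$, $\Lsq(m)$ and $\Lambda_n(2m-1)$ is at most
\begin{equation}\label{sq}
\sum_{|j|<m}c_j\Big[e^{-(\tau+\ii j\omega)z}\phi(\tau+\ii j\omega)\Big]^n\ \le\ C_n\,\frac{\tanh u}{\tanh(mu)}\sum_{|j|<m}|\chi(j\omega)|^n .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{Asq}. The case $m=1$ is the Chernoff bound.

\subsubsection{Multiscale Weight}

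The second construction works for all $K$. It periodizes each dyadic band of frequencies with its own period, which avoids a logarithmic loss.

\begin{theorem}\label{Tms}
Suppose that, for some $b,M>0$, the variable $Y/b$ has a pdf under $\PP_\tau$ that is bounded by $Me^{-|s|}$. Then
\[
\Lambda_n(K)\le p_n+A_0M\,\frac{C_n}{K}\qquad\text{for all $K\ge1$},
\]
where $A_0$ is an absolute constant.
\end{theorem}

The proof is in Appendix \ref{Ams}.

\section{Optimal Bounds for Univariate Distributions}

We now match Theorem \ref{Tlow} with the two constructions.

\subsection{Continuous and Lattice Distributions}

By the {\it lattice case} we mean that $X$ is integer valued, that the differences of its possible values have greatest common divisor $1$, and that $n$ runs through values for which $nz$ is an integer.

\begin{theorem}\label{Tasy}
Fix $X$ and $z$ with $\tau>0$. Assume that $X$ has a pdf or that we are in the lattice case. If $n\to\infty$ and $1\le K=o(\sqrt n)$, then
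\[
\Lsq(K)=(1+o(1))\,\frac{C_n}{K}
\]
and
\[
(1-o(1))\,\frac{C_n}{K}\le\Lambda_n(K)\le(1+o(1))\,\frac{C_n}{\lceil K/2\rceil}.
\]
In the lattice case we also have $\displaystyle\Lambda_n(K)\le\frac{1+o(1)}{1-e^{-\tau}}\,\frac{C_n}{K}$.
\end{theorem}

The proof is in Appendix \ref{Aasy}. For a Poisson variable with mean $\mu$, we have $1/(1-e^{-\tau})=z/(z-\mu)$, which is close to $1$ for large $z$. So the constant $1$ in the lower bound for $\Lambda_n(K)$ cannot be replaced by a larger universal constant.

Since $p_n$ has order $C_n/\sqrt n$, the asymptotics of Theorem \ref{Tasy} fail when $K/\sqrt n\to\infty$. The excess over $p_n$, however, keeps the order $C_n/K$.

\begin{theorem}\label{Tall}
Fix $X$ and $z$. Assume that $X$ has a pdf $f$ such that $e^{\tau x+a|x|}f(x)$ is bounded for some $a>0$. Then there are $n_0$ and $A_1$, depending on $f$ and $z$, such that
\[
\frac{C_n}{3K}\le\Lambda_n(K)-p_n\le A_1\frac{C_n}{K}\qquad\text{for all $n\ge n_0$ and all $K\ge1$}.
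\]
\end{theorem}

The proof is in Appendix \ref{Aall}.

\subsection{Log-Concave Distributions}

A pdf is log-concave if its logarithm is a concave function with values in $[-\infty,\infty)$. Among the distributions treated in \cite{Chen14}, this covers the normal, uniform, truncated exponential, Laplace, Gumbel and Nakagami distributions, and the beta and Weibull distributions with shape parameters at least $1$. For a log-concave pdf the set $\{\phi<\infty\}$ is open, so (\ref{tilt}) holds at every $z\ge\E[X]$ in the interior of the support.

\begin{theorem}\label{Tlc}
There are absolute constants $c,A>0$ with the following property. If $X$ has a log-concave pdf and $z\ge\E[X]$ lies in the interior of its support, then
\[
c\,\frac{C_n}{K}\le\Lambda_n(K)-p_n\le A\,\frac{C_n}{K}\qquad\text{for all $n\ge2$ and all $K\ge1$}.
\]
Moreover, for $0<\varepsilon\le1$, the least $K$ with $\Lambda_n(K)\le(1+\varepsilon)p_n$ lies between two positive absolute multiples of $(1+\tau\sigma_\tau\sqrt n)/\varepsilon$.
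\end{theorem}

The proof is in Appendix \ref{Alc}.

\subsection{Normal Distribution}

Let $X$ be normal with mean $\mu$ and variance $\sigma^2$, and let $z\ge\mu$. Put $\lambda=\sqrt n(z-\mu)/\sigma$, so that $C_n=e^{-\lambda^2/2}$.

\begin{theorem}\label{Tnor}
For normal samples the following hold.

(I): If $n$ is even, then $\Lambda_n(K)\ge\max\{C_n/K,\ p_n+C_n/(2K)\}$ for all $K\ge1$.

(II): $\Lambda_n^+(K)\ge K^{-1/(n-1)}\,C_n$ for all $n\ge2$ and $K\ge1$.

(III): $\Lambda_n(5)<0.45\,C_n$ whenever $\lambda\ge4$.
\end{theorem}

The proof is in Appendix \ref{Anor}. Statement (II) makes Chen's remark on the factor $\frac12$ quantitative: a mixture of product densities needs at least $2^{n-1}$ components to give $\Lambda\le C_n/2$. By (III), five terms do better for $\lambda\ge4$ once they are allowed to cancel.

\section{Optimal Bounds for Multivariate Distributions}

Now let $X$ be a random vector in $\R^d$ with a pdf, and let $\phi(t)=\E[e^{t^\top X}]$. Inequalities between vectors, including those in (\ref{maj}) and in the definition of $p_n$, are read coordinatewise. Assume that $\nabla\ln\phi(\tau)=z$ for some $\tau$ with positive coordinates in the interior of $\{\phi<\infty\}$, and put $C_n=[e^{-\tau^\top z}\phi(\tau)]^n$. Each factor of a product function may depend on all $d$ coordinates of one sample.

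\begin{theorem}\label{Tmul}
Fix $X$ and $z$ as above and let $n\to\infty$. Then both $\Lambda_n(K)$ and $\Lsq(K)$ are at least $(1-o(1))C_n/K$, uniformly in $K\ge1$. If $K=o(n^{d/2})$, then
\[
\Lsq(K)=(1+o(1))\,\frac{C_n}{K},\qquad \Lambda_n(K)\le(2^d+o(1))\,\frac{C_n}{K}.
\]
\end{theorem}

The proof is in Appendix \ref{Amul}. For a normal vector with mean $\mu$ and covariance matrix $\Sigma$, we have $\tau=\Sigma^{-1}(z-\mu)$, and $C_n$ is the bound of \cite[Section 4.3]{Chen14}. If $\tau$ has positive coordinates, tilting and dominated convergence give
\[
\frac{p_n}{C_n}\sim\frac{1}{(2\pi n)^{d/2}(\det\Sigma)^{1/2}\,\tau_1\cdots\tau_d}.
\]
Hence at least a constant times $n^{d/2}$ terms are needed to come within a constant factor of $p_n$.

\section{Conclusion}

For log-concave densities, $K$ product terms bring the LR bound to within order $C_n/K$ of the true probability, and no closer. For sums of squares the gain over the Chernoff bound is asymptotically exactly $K$ in the ranges of Theorems \ref{Tasy} and \ref{Tmul}. One constant is left undetermined. For a continuous distribution and fixed $K$, Theorem \ref{Tasy} places $\Lambda_n(K)/C_n$ asymptotically between $1/K$ and $1/\lceil K/2\rceil$, and we have not found its limit for $K\ge2$.

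\appendix

\section{Proofs of Univariate Results}

\subsection{Proof of Theorem \ref{Tlow}}\label{Alow}

We start with a fact about matrices. Let $\mathbf e=(1/N,\dots,1/N)^\top\in\R^N$.

\begin{lemma}\label{Lquad}
Let $M$ be an $N\times N$ matrix of rank at most $K$, with nonnegative entries and positive diagonal. There is a random vector $\nu\in[0,\infty)^N$, taking finitely many values, such that
\[
\E[\nu]=\mathbf e,\qquad \E\Big[\sum_j\nu_j^2\Big]\ge\frac1K,\qquad \E[\nu^\top M\nu]=\mathbf e^\top M\mathbf e .
\]
\end{lemma}

\begin{pf}
The polyhedron $\{\nu\ge0:\nu^\top M=\mathbf e^\top M\}$ contains $\mathbf e$. It is bounded, because $\nu_jM_{jj}\le(\mathbf e^\top M)_j$. Hence $\mathbf e=\E[\nu]$ for a random vertex $\nu$. The rows of $M$ indexed by the support of a vertex are linearly independent, so $\nu$ has at most $K$ nonzero coordinates. By the Cauchy--Schwarz and Jensen inequalities,
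\[
\E\Big[\sum_j\nu_j^2\Big]\ge\frac1K\,\E\Big[\Big(\sum_j\nu_j\Big)^2\Big]\ge\frac1K .
\]
Finally, $\E[\nu^\top M\nu]=\E[\mathbf e^\top M\nu]=\mathbf e^\top M\mathbf e$.
\end{pf}

The theorem is trivial if $\beta_n=0$, so let $\beta_n>0$. We regard $U$, $V$ and $Y$ as functions of $x=(x',x'')$, and only consider points whose coordinates lie in $\{f>0\}$. Put $W=we^{-\tau Y}$. Since $e^{-\tau Y}=e^{-\tau U}e^{-\tau V}$, the function $W$ has a representation of the same kind and size as $w$, with factors that are integrable under $\PP_\tau$. By (\ref{maj}),
\begin{equation}\label{W}
W\ge e^{-\tau Y}\I_{\{Y\ge0\}}.
\end{equation}

{\it A coupling of the two parts.} Let $\rho$ be the minimum of the tilted laws of $U$ and $-V$. It is a measure of mass $\beta_n$. Let $r',r''\le1$ be its densities with respect to these two laws, and define probability measures
\[
\pi'(dx')=\frac{r'(U(x'))}{\beta_n}\,\PP_\tau(dx'),\qquad \pi''(dx'')=\frac{r''(-V(x''))}{\beta_n}\,\PP_\tau(dx'').
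\]
Write $\E^*$ for expectation under $\pi'\otimes\pi''$. Then
\begin{equation}\label{dom}
\E_\tau[F]\ge\beta_n^2\,\E^*[F]\qquad\text{for every } F\ge0 .
\end{equation}
The law of $U$ under $\pi'$ and the law of $-V$ under $\pi''$ are both $\rho/\beta_n$. Draw a value from this law, and then draw $x'$ and $x''$ from their conditional laws given $U$ and $-V$ equal to that value. This produces a coupling $\pi$ of $\pi'$ and $\pi''$ under which $U+V=0$ almost surely.

{\it Split rank.} Let $(x'_j,x''_j)$, $j\ge1$, be i.i.d.\ with law $\pi$, and put $u_j=U(x'_j)=-V(x''_j)$. Fix a realization and define, for $i,j\le N$,
\[
M_{ij}=W(x'_i,x''_j),\qquad H_{ij}=e^{-\tau|u_i-u_j|}.
\]
The real matrix $M$ has rank at most $K$, and (\ref{W}) gives $M_{ij}\ge e^{-\tau(u_i-u_j)}\I_{\{u_i\ge u_j\}}$. In particular,
\[
M_{ij}\ge0,\qquad M_{jj}\ge1,\qquad M_{ij}+M_{ji}\ge H_{ij}+\I_{\{i=j\}}.
\]
For every $\nu\ge0$ it follows that
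\[
\nu^\top M\nu\ge\sum_j\nu_j^2,\qquad \nu^\top M\nu\ge\frac12\nu^\top H\nu+\frac12\sum_j\nu_j^2 .
\]
The matrix $H$ is positive semidefinite, because $e^{-\tau|s|}$ is a characteristic function. Take $\nu$ from Lemma \ref{Lquad}, average over $\nu$, and apply Jensen's inequality to the convex function $\nu^\top H\nu$. This gives
\begin{equation}\label{finite}
\mathbf e^\top M\mathbf e\ge\frac1K,\qquad \mathbf e^\top M\mathbf e\ge\frac12\,\mathbf e^\top H\mathbf e+\frac1{2K}.
\end{equation}

Now let $N\to\infty$. Writing $W=\sum_k\tilde a_k(x')\tilde b_k(x'')$, we get from the strong law of large numbers that
\[
\mathbf e^\top M\mathbf e=\sum_k\Big(\frac1N\sum_i\tilde a_k(x'_i)\Big)\Big(\frac1N\sum_j\tilde b_k(x''_j)\Big)\to\E^*[W]\quad\text{almost surely.}
\]
The empirical measure of the $u_j$ almost surely converges weakly to $\rho/\beta_n$, so $\mathbf e^\top H\mathbf e\to\E^*[e^{-\tau|Y|}]$. The first inequality in (\ref{finite}) yields $\E^*[W]\ge1/K$, and (\ref{low1}) follows from (\ref{dom}) and (\ref{com}).

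For (\ref{low2}), put $T=e^{-\tau Y}\big(\I_{\{Y>0\}}+\frac12\I_{\{Y=0\}}\big)$. Under $\pi'\otimes\pi''$ the variable $Y$ is a difference of two i.i.d.\ variables, hence symmetric. So $\frac12\E^*[e^{-\tau|Y|}]=\E^*[T]$, and the second inequality in (\ref{finite}) yields $\E^*[W-T]\ge1/(2K)$. Since $W-T\ge0$, (\ref{dom}) gives
\[
\E_\tau[W]\ge\E_\tau[T]+\frac{\beta_n^2}{2K}.
\]
Multiplying by $C_n$ and using (\ref{com}) proves (\ref{low2}).

{\it Semidefinite split rank.} Write $W=\tr[A(x')B(x'')]$ and let $B_0=\int B\,d\pi''$. Every vector in the kernel of $B_0$ is almost surely in the kernel of $B$. After compressing $A$ and $B$ to the range of $B_0$, we may thus assume that $B_0$ is invertible, of size at most $K$. Put
\[
F(x')=\tr[A(x')B_0],\qquad G(x'')=\tr[B_0^{-1/2}B(x'')B_0^{-1/2}].
\]
Then $\int F\,d\pi'=\E^*[W]$ and $\int G\,d\pi''\le K$. The largest eigenvalue of a positive semidefinite matrix is at most its trace. Therefore $GB_0-B$ is positive semidefinite, and $W\le FG$. Under $\pi$ we have $Y=0$, and so $W\ge1$. By the Cauchy--Schwarz inequality,
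\[
1\le\Big(\int\sqrt{FG}\,d\pi\Big)^2\le K\,\E^*[W].
\]
Again (\ref{dom}) and (\ref{com}) give (\ref{low1}).

\subsection{Proof of Theorem \ref{Tsq}}\label{Asq}

Let $r=e^{-2u}$, so that $r\omega^2=\tau^2(1-r)^2$. Define
\begin{equation}\label{psi}
\psi(s)=\frac{\sum_{j=0}^{m-1}r^je^{\ii j\omega s}}{\sum_{j=0}^{m-1}r^j}=\frac{1-r^me^{\ii m\omega s}}{1-r^m}\cdot\frac{1-r}{1-re^{\ii\omega s}}.
\end{equation}
The first fraction on the right has modulus at least $1$. Also,
\[
|1-re^{\ii\omega s}|^2=(1-r)^2+4r\sin^2(\omega s/2)\le(1-r)^2(1+\tau^2s^2).
\]
Since $1+t^2\le e^t$ for $t\ge0$, we obtain $e^{\tau s}|\psi(s)|^2\ge1$ for $s\ge0$. Hence $w=|e^{\tau Y/2}\psi(Y)|^2$ is a bounding function. It is the squared modulus of a combination of the $m$ product functions $e^{(\tau/2+\ii j\omega)Y}$, whose factors are square integrable.

Summing geometric series shows that the coefficient of $e^{\ii j\omega s}$ in $|\psi(s)|^2$ is
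\[
r^{|j|}\,\frac{1-r^{2(m-|j|)}}{1-r^2}\cdot\frac{(1-r)^2}{(1-r^m)^2}=c_j,\qquad|j|<m.
\]
So $w=\sum_{|j|<m}c_je^{(\tau+\ii j\omega)Y}$ is also a sum of $2m-1$ product functions, and $\E[w]$ is the left side of (\ref{sq}). The inequality in (\ref{sq}) follows from $0<c_j\le c_0=\tanh u/\tanh(mu)$.

\subsection{Proof of Theorem \ref{Tms}}\label{Ams}

For $\lambda\ge0$, let $g_\lambda(s)=e^{-\lambda s}\I_{\{s\ge0\}}$.

\begin{lemma}\label{Lapp}
There is an absolute constant $A_0$ with the following property. For all $\lambda\ge0$ and $K\ge1$, there is a real-valued function $h(s)=\sum_{k=1}^K\gamma_ke^{\zeta_ks}$, with complex $\gamma_k,\zeta_k$ and $|\operatorname{Re}\zeta_k|\le\frac12$, such that
\[
h\ge g_\lambda\ \text{ on }\R,\qquad\int_\R(h-g_\lambda)(s)\,e^{-|s|}\,ds\le\frac{A_0}{K}.
\]
\end{lemma}

\begin{pf}
The symbol $\lesssim$ denotes an inequality up to an absolute constant. The choice $h=1$ deals with any bounded range of $K$. It therefore suffices to find, for each integer $J\ge1$, a majorant with $\lesssim2^J$ terms and error $\lesssim2^{-J}$.

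Put $g=g_{\lambda+2^{-J}}$, and $q_j(s)=(1+4^js^2)^{-1}$ for $-J\le j\le J$. Then
\begin{equation}\label{gfacts}
0\le g_\lambda-g\lesssim2^{-J}\cosh(s/2),\qquad0\le g\le q_{-J},\qquad|g''(s)|\le s^{-2}\quad(s\ne0).
\end{equation}
These follow from $1-e^{-t}\le t$, $e^{-t}\le(1+t^2)^{-1}$ and $t^2e^{-t}\le1$, all valid for $t\ge0$.

{\it Step 1: dyadic pieces.} Let $\kappa$ be the pdf proportional to $(\sin(s/4)/s)^4$. It is even, has a finite second moment, and its Fourier transform vanishes outside $[-1,1]$. Put $\kappa_j(s)=2^j\kappa(2^js)$ and $G_j=\kappa_j*g$. For $s\ne0$ and all $t$,
\[
|g(s+t)+g(s-t)-2g(s)|\le8t^2/s^2 .
\]
For $|t|\le|s|/2$ this follows from the bound on $g''$, and otherwise from $0\le g\le1$. Integrating against $\kappa_j(t)$, and using also $|G_j-g|\le1$, we get
\begin{equation}\label{Gj}
|G_j-g|\lesssim q_j\quad\text{on }\R.
\end{equation}

Let $D_{-J}=G_{-J}$, and $D_j=G_j-G_{j-1}$ for $-J<j\le J$. Then $\sum_jD_j=G_J$. By (\ref{gfacts}), (\ref{Gj}) and $q_{j-1}\le4q_j$, we have $|D_j|\lesssim q_j$.

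Put also $\tilde q_j=\kappa_j*q_j$. The ratio $q_0(s-t)/q_0(s)$ and its reciprocal are both at most $2(1+t^2)$, so $q_j\lesssim\tilde q_j\lesssim q_j$. The functions $D_j$ and $\tilde q_j$ are continuous and integrable, and their Fourier transforms vanish outside $[-2^j,2^j]$.

{\it Step 2: periodization.} Let
\[
L_j=2^{3(J-j)/4},\qquad N_j=2^jL_j=2^{J-(J-j)/4}.
\]
Both numbers are at least $1$. Summing geometric series over $-J\le j\le J$ gives
\begin{equation}\label{sums}
\sum_jN_j\lesssim2^J,\qquad\sum_jN_j^{-2}\lesssim2^{-J},\qquad\sum_j2^{-j}L_j^{-2}\lesssim2^{-J}.
\end{equation}
Define
\[
P_j(s)=\sum_{l\in\mathbb Z}D_j(s+lL_j),\qquad Q_j(s)=\sum_{l\in\mathbb Z}\tilde q_j(s+lL_j).
\]
The series converge locally uniformly to continuous $L_j$-periodic functions. Their Fourier coefficients are $1/L_j$ times the values of the Fourier transforms of $D_j$ and $\tilde q_j$ at the multiples of $2\pi/L_j$. So $P_j$ and $Q_j$ are real trigonometric polynomials, each with at most $1+N_j/\pi\le2N_j$ terms.

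We have $|P_j(s)-D_j(s)|\lesssim\sum_{l\ne0}q_j(s+lL_j)$. If $|s|\le L_j/2$, then $|s+lL_j|\ge|l|L_j/2$, and the sum is $\lesssim N_j^{-2}$. If $|s|>L_j/2$, then the sum is $\lesssim Q_j(s)$, while $\cosh(s/2)\ge L_j^2/32$. In both cases,
\begin{equation}\label{alias}
|P_j(s)-D_j(s)|\lesssim N_j^{-2}+L_j^{-2}Q_j(s)\cosh(s/2).
\end{equation}

{\it Step 3: the majorant.} By (\ref{Gj}), $|g-G_J|\lesssim Q_J$, and $L_J=1$. Combining this with (\ref{gfacts}), (\ref{sums}) and (\ref{alias}), we find an absolute constant $A'$ such that
\[
\Big|g_\lambda(s)-\sum_jP_j(s)\Big|\le R(s):=A'\cosh(s/2)\Big(2^{-J}+\sum_jL_j^{-2}Q_j(s)\Big)\quad\text{for all }s.
\]
Set $h=\sum_jP_j+R$. Then $0\le h-g_\lambda\le2R$. The function $h$ is a sum of at most $2+6\sum_jN_j\lesssim2^J$ exponentials, whose exponents have real part $0$ or $\pm\frac12$. Since $L_j\ge1$,
\[
\int Q_j(s)e^{-|s|/2}\,ds=\int\tilde q_j(s)\sum_le^{-|s-lL_j|/2}\,ds\lesssim\int q_j(s)\,ds\lesssim2^{-j}.
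\]
With $\cosh(s/2)\le e^{|s|/2}$ and (\ref{sums}), this gives $\int R(s)e^{-|s|}ds\lesssim2^{-J}$.
\end{pf}

To prove the theorem, apply Lemma \ref{Lapp} with $\lambda=\tau b$ and put $w=e^{\tau Y}h(Y/b)$. This is a bounding function. The hypothesis gives $\E_\tau[e^{\pm Y/(2b)}]<\infty$, so $\phi$ is finite at $\tau\pm1/(2b)$. Hence each of the $K$ terms $\gamma_ke^{(\tau+\zeta_k/b)Y}$ is a product function. By (\ref{com}),
\[
\E[w]-p_n=C_n\,\E_\tau[(h-g_\lambda)(Y/b)]\le A_0M\,\frac{C_n}{K}.
\]

\subsection{Proof of Theorem \ref{Tasy}}\label{Aasy}

We first check that $\beta_n\to1$; this step does not use $\tau>0$. By Prokhorov's theorem \cite{Prok}, standardized sums of i.i.d.\ variables with a pdf and finite variance converge to the normal law in total variation. So if $X$ has a pdf, the tilted laws of $U/\sqrt{n/2}$ and $-V/\sqrt{n/2}$ have the same limit in total variation, and $\beta_n\to1$.

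In the lattice case, let $k=\lfloor n/2\rfloor$. Both $U+kz$ and $-V+kz$ are integer valued, with tilted mean $kz$ and tilted variance asymptotic to $n\sigma_\tau^2/2$. By Gnedenko's local limit theorem \cite[Chapter VII]{Petrov}, both mass functions differ from the normal pdf with this mean and variance by $o(n^{-1/2})$, uniformly on the integers. Summing their minimum over the integers within $t\sqrt n$ of $kz$, and letting $n\to\infty$ and then $t\to\infty$, gives $\beta_n\to1$.

The lower bounds now follow from (\ref{low1}).

For the upper bounds, let $1\le m=o(\sqrt n)$ and apply Theorem \ref{Tsq} with $u=(m\sqrt n)^{-1/2}$. Then $mu\to0$, $m\omega\to0$ and $n\omega^2\to\infty$. In particular, $\tanh u/\tanh(mu)\sim1/m$. As $\sigma_\tau>0$, there is $\delta>0$ such that $|\chi(t)|\le e^{-\delta t^2}$ near $t=0$. Therefore, for large $n$,
\[
\sum_{|j|<m}|\chi(j\omega)|^n\le\sum_{j\in\mathbb Z}e^{-\delta n\omega^2j^2}=1+o(1).
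\]
Taking $m=K$ bounds $\Lsq(K)$, and taking $m=\lceil K/2\rceil$ bounds $\Lambda_n(K)$.

In the lattice case $Y$ is an integer. Let $h$ be the $K$-periodic function on $\mathbb Z$ with $h(j)=e^{-\tau j}$ for $0\le j<K$. Then $w=e^{\tau Y}h(Y)$ is a bounding function. Expand
\[
h(y)=\sum_{-K/2<l\le K/2}\gamma_l\,e^{2\pi\ii ly/K}.
\]
This shows that $w$ is a sum of $K$ product functions. Since $h\ge0$, we have $|\gamma_l|\le\gamma_0\le1/[K(1-e^{-\tau})]$. The condition on the greatest common divisor gives $|\chi(t)|<1$ for $0<|t|\le\pi$. After decreasing $\delta$, we thus have $|\chi(t)|\le e^{-\delta t^2}$ on $[-\pi,\pi]$. Consequently,
\[
\E[w]\le C_n\gamma_0\sum_{l\in\mathbb Z}e^{-4\pi^2\delta nl^2/K^2}\le\frac{1+o(1)}{1-e^{-\tau}}\,\frac{C_n}{K}.
\]

\subsection{Proof of Theorem \ref{Tall}}\label{Aall}

By Appendix \ref{Aasy}, $\beta_n^2\ge\frac23$ for large $n$. Since $\Pr\{\Xb=z\}=0$, the lower bound follows from (\ref{low2}).

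For the upper bound we use the following inequality, which comes from work of Rogozin and Ball (see \cite{BC}). If $n$ independent variables have pdfs bounded by $M_1$, then their sum has a pdf bounded by $M_1\sqrt{2/n}$.

Let $n\ge4/a^2$, $Z=Y/\sqrt n$ and $t_\pm=\tau\pm n^{-1/2}$. The pdfs $e^{t_\pm x}f(x)/\phi(t_\pm)$ are bounded by a constant $M_1$ independent of $n$. So, under the tilted measures $\PP_{t_\pm}$, the pdf of $Z$ is at most $\sqrt2M_1$. The pdf of $Z$ under $\PP_\tau$ at $s$ equals $e^{\mp s}\,\E_\tau[e^{\pm Z}]$ times its pdf under $\PP_{t_\pm}$. Because $\E_\tau[X]=z$, the quantity $\E_\tau[e^{\pm Z}]=(1+O(1/n))^n$ is bounded. Thus Theorem \ref{Tms} applies with $b=\sqrt n$ and with $M$ independent of $n$.

\subsection{Proof of Theorem \ref{Tlc}}\label{Alc}

Log-concavity is preserved by exponential tilting, reflection and convolution. We also use the standard fact (see \cite{KimS,LV}) that there are absolute constants $a_0,M_0>0$ such that every log-concave pdf $p$ with mean $0$ and variance $1$ satisfies
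\begin{equation}\label{env}
a_0\,\I_{\{|s|\le a_0\}}\le p(s)\le M_0\,e^{-a_0|s|}.
\end{equation}

Under $\PP_\tau$, (\ref{env}) applies to $Z=Y/(\sigma_\tau\sqrt n)$. Theorem \ref{Tms} with $b=\sigma_\tau\sqrt n/a_0$ and $M=M_0/a_0$ gives the upper bound.

Under $\PP_\tau$, the variables $U$ and $-V$ are centered and log-concave. Their standard deviations satisfy $s_1\le s_2\le\sqrt2s_1$. By (\ref{env}), both pdfs are at least $a_0/s_2$ on $[-a_0s_1,a_0s_1]$. Hence $\beta_n\ge\sqrt2a_0^2$, and (\ref{low2}) gives the lower bound with $c=a_0^4$.

Finally, let $\lambda=\tau\sigma_\tau\sqrt n$. By (\ref{com}), $p_n/C_n=\E_\tau[e^{-\lambda Z}\I_{\{Z\ge0\}}]$. By (\ref{env}), this lies between two positive absolute multiples of $1/(1+\lambda)$. The inequality $\Lambda_n(K)\le(1+\varepsilon)p_n$ requires $K\ge cC_n/(\varepsilon p_n)$, and it holds once $K\ge AC_n/(\varepsilon p_n)$. Since $C_n/(\varepsilon p_n)\ge1$, the last assertion follows.

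\subsection{Proof of Theorem \ref{Tnor}}\label{Anor}

Here $\tau=(z-\mu)/\sigma^2$, and the tilted law is normal with mean $z$ and variance $\sigma^2$. For even $n$ we have $\beta_n=1$, so (I) follows from Theorem \ref{Tlow}.

For (II) we use the geometric Brascamp--Lieb inequality \cite{Ball,BL} in its Gaussian form. Let $y_1,\dots,y_n$ be unit vectors in a Euclidean space, and suppose that $\theta\sum_iy_iy_i^\top$ is the identity of that space. If $G$ is a standard normal vector in the space and $Z$ is a standard normal variable, then for all Borel functions $F_i\ge0$,
\begin{equation}\label{bl}
\E\Big[\prod_iF_i(y_i^\top G)^\theta\Big]\le\prod_i\big(\E[F_i(Z)]\big)^\theta .
\end{equation}
Take the space $\{x\in\R^n:\sum_ix_i=0\}$, and let $y_i$ be the normalized projection onto it of the $i$th coordinate vector. The hypothesis holds with $\theta=(n-1)/n$, and the variables $\xi_i=y_i^\top G$ sum to zero.

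Let $w=\sum_{k=1}^Kw_k$ be a bounding function with $w_k=\prod_iv_{ki}(x_i)$ and $v_{ki}\ge0$. Put $F_{ki}(t)=v_{ki}(z+\sigma t)e^{-\tau\sigma t}$. By (\ref{com}), $\prod_i\E[F_{ki}(Z)]=\E[w_k]/C_n$. Since $\sum_i\xi_i=0$, (\ref{maj}) gives $\sum_k\prod_iF_{ki}(\xi_i)\ge1$. Using in turn the subadditivity of $t^\theta$, inequality (\ref{bl}) and the concavity of $t^\theta$, we obtain
\[
1\le\sum_k\E\Big[\prod_iF_{ki}(\xi_i)^\theta\Big]\le\sum_k\Big(\frac{\E[w_k]}{C_n}\Big)^\theta\le K^{1-\theta}\Big(\frac{\E[w]}{C_n}\Big)^\theta .
\]
As $(1-\theta)/\theta=1/(n-1)$, this proves (II).

For (III), apply Theorem \ref{Tsq} with $m=3$ and $u=0.3$. We have $|\chi(j\omega)|^n=\exp(-2\lambda^2j^2\sinh^2u)$, and $2\lambda^2\sinh^2u>2.96$ for $\lambda\ge4$. Also $\tanh(0.3)/\tanh(0.9)<0.407$. Hence
\[
\frac{\Lambda_n(5)}{C_n}\le0.407\,\big(1+2e^{-2.96}+2e^{-11.84}\big)<0.45 .
\]

\section{Proofs of Multivariate Results}

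\subsection{Proof of Theorem \ref{Tmul}}\label{Amul}

Define $\PP_\tau$, $Y$, $U$, $V$ and $\beta_n$ as in Section 2, with $\tau^\top Y$ in place of $\tau Y$. The proof of (\ref{low1}) uses only that $W\ge0$ everywhere and $W\ge1$ where $Y=0$. It therefore applies unchanged to random vectors. Prokhorov's theorem also holds in $\R^d$ (see \cite{BaC}), so $\beta_n\to1$. This proves the lower bounds, uniformly in $K$.

For the upper bounds, let $m_1,\dots,m_d\ge1$ be integers with $m=\max_lm_l=o(\sqrt n)$. Put $u=(m\sqrt n)^{-1/2}$ and $\omega_l=2\tau_l\sinh u$. Let $\psi_l$ be the function (\ref{psi}) formed with $m_l$ and $\omega_l$. By Appendix \ref{Asq},
\[
w=\prod_{l=1}^de^{\tau_lY_l}|\psi_l(Y_l)|^2
\]
is a bounding function. It is the squared modulus of a combination of $\prod_lm_l$ product functions with square-integrable factors. It is also a sum of $\prod_l(2m_l-1)$ product functions. With $\chi(t)=\phi(\tau+\ii t)/\phi(\tau)$, expanding $w$ gives
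\[
\E[w]\le C_n\Big(\prod_l\frac{\tanh u}{\tanh(m_lu)}\Big)\sum_{|j_1|<m_1,\,\dots,\,|j_d|<m_d}|\chi(j_1\omega_1,\dots,j_d\omega_d)|^n .
\]
The tilted covariance matrix is nonsingular, so $|\chi(t)|\le e^{-\delta|t|^2}$ near the origin for some $\delta>0$. Since $m\omega_l\to0$ and $n\omega_l^2\to\infty$ for every $l$, the sum tends to $1$. Thus
\[
\E[w]\le(1+o(1))\,\frac{C_n}{m_1\cdots m_d}.
\]

It remains to choose the $m_l$. If $K\le n^{1/4}$, take $m_2=\dots=m_d=1$, with $m_1=K$ for $\Lsq(K)$ and $m_1=\lceil K/2\rceil$ for $\Lambda_n(K)$. If $K>n^{1/4}$, take every $m_l$ equal to $\lfloor K^{1/d}\rfloor$ for $\Lsq(K)$ and to $\lfloor K^{1/d}/2\rfloor$ for $\Lambda_n(K)$. In each case $m=o(\sqrt n)$ and at most $K$ product functions are used. The product $m_1\cdots m_d$ is $(1-o(1))K$ for $\Lsq(K)$ and at least $(2^{-d}-o(1))K$ for $\Lambda_n(K)$. This gives both upper bounds.

\begin{thebibliography}{99}

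\bibitem{BR} R. R. Bahadur and R. Ranga Rao, ``On deviations of the sample mean,'' {\it Ann. Math. Statist.}, vol. 31, pp. 1015--1027, 1960.

\bibitem{Ball} K. Ball, ``Volumes of sections of cubes and related problems,'' in {\it Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol. 1376, pp. 251--260, Springer, 1989.

\bibitem{BaC} V. Bally and L. Caramellino, ``Asymptotic development for the CLT in total variation distance,'' {\it Bernoulli}, vol. 22, pp. 2442--2485, 2016.

\bibitem{BC} S. G. Bobkov and G. P. Chistyakov, ``Bounds on the maximum of the density for sums of independent random variables,'' {\it J. Math. Sci.}, vol. 199, pp. 100--106, 2014.

\bibitem{BE} P. Borwein and T. Erd\'elyi, ``Pointwise Remez- and Nikolskii-type inequalities for exponential sums,'' {\it Math. Ann.}, vol. 316, pp. 39--60, 2000.

\bibitem{BL} H. J. Brascamp and E. H. Lieb, ``Best constants in Young's inequality, its converse, and its generalization to more than three functions,'' {\it Adv. Math.}, vol. 20, pp. 151--173, 1976.

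\bibitem{Chen13} X. Chen, ``A likelihood ratio approach for probabilistic inequalities,'' arXiv:1308.4123, 2013.

\bibitem{Chen14} X. Chen, ``Concentration inequalities from likelihood ratio method,'' arXiv preprint, September 2014.

\bibitem{Chernoff} H. Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' {\it Ann. Math. Statist.}, vol. 23, pp. 493--507, 1952.

\bibitem{Davies} R. B. Davies, ``Numerical inversion of a characteristic function,'' {\it Biometrika}, vol. 60, pp. 415--417, 1973.

\bibitem{EMM} T. Erd\'elyi, C. Musco and C. Musco, ``Fourier sparse leverage scores and approximate kernel learning,'' {\it Advances in Neural Information Processing Systems}, vol. 33, 2020.

\bibitem{FH} K. Fan and A. J. Hoffman, ``Lower bounds for the rank and location of the eigenvalues of a matrix,'' {\it Nat. Bur. Standards Appl. Math. Ser.}, vol. 39, pp. 117--130, 1954.

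\bibitem{FGL} X. Fan, I. Grama and Q. Liu, ``Sharp large deviation results for sums of independent random variables,'' {\it Sci. China Math.}, vol. 58, pp. 1939--1958, 2015.

\bibitem{GV} S. W. Graham and J. D. Vaaler, ``A class of extremal functions for the Fourier transform,'' {\it Trans. Amer. Math. Soc.}, vol. 265, pp. 283--302, 1981.

\bibitem{KS} S. Karlin and W. J. Studden, {\it Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.

\bibitem{KimS} A. K. H. Kim and R. J. Samworth, ``Global rates of convergence in log-concave density estimation,'' {\it Ann. Statist.}, vol. 44, pp. 2756--2779, 2016.

\bibitem{LWW} T. Lee, Z. Wei and R. de Wolf, ``Some upper and lower bounds on PSD-rank,'' {\it Math. Program.}, vol. 162, pp. 495--521, 2017.

\bibitem{Loconte} L. Loconte et al., ``Subtractive mixture models via squaring: representation and learning,'' {\it International Conference on Learning Representations}, 2024.

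\bibitem{LV} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' {\it Random Structures Algorithms}, vol. 30, pp. 307--358, 2007.

\bibitem{Petrov} V. V. Petrov, {\it Sums of Independent Random Variables}, Springer, 1975.

\bibitem{Prawitz} H. Prawitz, ``Limits for a distribution, if the characteristic function is given in a finite domain,'' {\it Skand. Aktuarietidskr.}, pp. 138--154, 1972.

\bibitem{Prok} Yu. V. Prokhorov, ``A local theorem for densities,'' {\it Dokl. Akad. Nauk SSSR}, vol. 83, pp. 797--800, 1952.

\bibitem{Tal} M. Talagrand, ``The missing factor in Hoeffding's inequalities,'' {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 31, pp. 689--702, 1995.

\bibitem{Vaaler} J. D. Vaaler, ``Some extremal functions in Fourier analysis,'' {\it Bull. Amer. Math. Soc.}, vol. 12, pp. 183--216, 1985.

\end{thebibliography}

\end{document}
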